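# The Exact Tradeoff Between Gradient Evaluations and Detection Delay in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine the minimax delay for detecting a sparse change in a Gaussian linear model when only $L$ gradients may be evaluated per batch of $m$ observations. The formula has the exact leading constant for every limiting ratio $L/m\in[0,1]$. Its lower bound is unconditional and covers every parametrization, loss and optimizer, including implicit regularization. The proof also gives the exact tradeoff between samples and adaptive matrix–vector products in sparse regression. This tradeoff interpolates between the threshold of iterative algorithms and the information-theoretic threshold.**

## I. Introduction

In this paper, we ask how quickly a procedure that learns from gradients can detect a change in a high-dimensional linear model. The question comes from Xu, Yu and Mei [1], who train an over-parameterized model by gradient descent after each batch and insert the fit into a CUSUM statistic. Their bound matches the oracle delay when $\log\gamma$ dominates the cost of learning the change, where $\gamma$ is the average run length (ARL) to false alarm. It leaves open the best delay when the two are comparable, and the number of gradient iterations needed to attain it.

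To be specific, suppose that at most $s$ of $p$ coefficients change, with signal-to-noise ratio $\rho$ and Kullback–Leibler information $I$ per observation. If $L/m\to\kappa$, we prove that the minimax delay is asymptotic to

$$
\frac1m\max_{0<r\le\rho}\min\left\{\frac{2s\log(p/s)}{\psi_\kappa(r)},\ \frac{\log\gamma}{I-\frac12\log(1+r)}\right\},
\qquad
\psi_\kappa(r)=(1-\kappa)\frac{r}{1+r}+\kappa\log(1+r). \tag{1}
$$

In particular, one gradient per batch is as good as $o(m)$ gradients. Any improvement requires a number proportional to $m$, and (1) states exactly how much it gains.

Sequential detection in regression is studied in [1], [2], sharp high-dimensional delays for mean changes are obtained in [3], and computational issues are surveyed in [4]. These works do not give a lower bound on delay in terms of a gradient budget. Our main tool is a fixed-sample theorem that remains sharp when the number of adaptive matrix–vector products is any constant fraction of the sample size. We know of no earlier result of this kind for sparse regression.

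Section II sets up the problem and reviews related thresholds. Section III constructs the detector, and Section IV states the results. Section V evaluates the formula, and Section VI contains the proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

The batches $(y_t,X_t)\in\mathbb R^m\times\mathbb R^{m\times p}$ satisfy

$$
y_t=\epsilon_t\quad(t\le\nu),\qquad y_t=X_t\beta+\sigma\epsilon_t\quad(t>\nu),
$$

where all entries of all $X_t$ and $\epsilon_t$ are independent $N(0,1)$ variables. The case $\sigma=1$ is the model of [1], and we also allow the noise level to change. For fixed $\rho,\sigma>0$, the unknown vector belongs to

$$
\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|^2=\rho\sigma^2\}.
$$

We write $\beta_J$ for $\beta$ with its coordinates outside $J$ set to zero. Define

$$
I=\tfrac12\big[\sigma^2(1+\rho)-1-\log\sigma^2\big],\qquad I_r=I-\tfrac12\log(1+r).
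$$

Note that $I_r\ge0$ for $r\le\rho$.

Let $X_{1:t}$ be the stacked design. A *forward pass* returns $X_{1:t}v$ for a chosen vector $v$, and a *backward pass* returns $X_{1:t}^\top u$ for a chosen vector $u$. A stopping rule $T\ge1$ has *budget $L$*, where $1\le L\le m$, if it sees the responses but accesses the design only through at most $L$ passes of each kind per time step. Queries may be adaptive and randomized. Memory and all other computation are unlimited.

For any parametrization $\beta(w)$ and any loss depending on $(y,X\beta(w))$, a gradient on any subset of the rows costs one pass of each kind. The model therefore includes the procedure of [1], proximal gradient methods for the Lasso, and approximate message passing (AMP). A backward pass can also *read* one row, so $L=m$ imposes no restriction.

We use the criterion of Pollak [5]:

$$
D^*=\inf_T\ \sup_{\beta\in\mathcal B}\ \sup_{\nu\ge0}\ \mathsf E_\nu^\beta[T-\nu\mid T>\nu],
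$$

where the infimum is over rules with budget $L$ and $\mathsf E_\infty[T]\ge\gamma$. Put $H=s\log(p/s)$. All limits are taken in the regime

$$
s\to\infty,\quad \frac ps\to\infty,\quad \frac{\log\gamma}{H}\to a\in(0,\infty),\quad \frac mH\to0,\quad \frac Lm\to\kappa\in[0,1]. \tag{2}
$$

In particular, $s=o(H)$.

### B. Review of Thresholds for Sparse Regression

Two sample sizes are known for signals whose nonzero coefficients are equal. Iterative decoding works at $2H(1+\rho)/\rho$, as shown for block-sparse signals by Joseph and Barron [6]. The information-theoretic threshold is $2H/\log(1+\rho)$. Reeves, Xu and Zadik [7] proved an all-or-nothing transition there for large $\rho$ and $s\le p^{1/2-\delta}$. Evidence for a computational gap comes from the overlap gap property [8] and from low-degree polynomials [9].

Celentano, Montanari and Wu [10] proved that AMP is optimal among first-order methods with a bounded number of iterations, when the sample size is proportional to $p$. Lower bounds for many adaptive matrix–vector products are known for eigenvectors and linear systems [11], [12]. They do not locate a statistical threshold.

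We borrow Gaussian conditioning from [11], [13], the area-theorem argument from [7], and the reduction from stopping rules to tests from Lai [14]. The link between regression and negatively spiked covariance appears in [15]. Our detector combines greedy support selection, in the spirit of [16], with a split likelihood ratio [17].

## III. Quickest Detection Under a Gradient Budget

The detector $T_{\rm G}$ has three components: estimators, a monitoring statistic and a schedule. Its tuning parameters are an integer $K$ and a reading fraction $\kappa'$, where either $\kappa'=0$ or $0<\kappa'<\kappa$. It does not use $\rho$ or $\sigma$.

### A. Estimators $\hat\beta_i$

Consider a window of data. Set aside $K$ disjoint holdout samples $(y_{(i)},X_{(i)})$ at fixed positions, each with $n_0=\lceil\sqrt{sH}\rceil$ rows, and compute

$$
g_i=X_{(i)}^\top y_{(i)}/n_0 .
$$

Denote the remaining $n$ rows by $(y,X)$. They consist of a set $\mathcal R$ of rows that have been read and a set $\mathcal N$ of rows that have not.

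For a residual $e\in\mathbb R^n$ and a unit vector $v\in\mathbb R^p$, define

$$
F_e(v)=\min\left\{\Big\langle \frac{e_{\mathcal N}}{\|e_{\mathcal N}\|},\frac{X_{\mathcal N}v}{\sqrt{|\mathcal N|}}\Big\rangle,\ 
\Big\langle \frac{e_{\mathcal R}}{\|e_{\mathcal R}\|},\operatorname{clip}\Big(\frac{X_{\mathcal R}v}{\sqrt{|\mathcal R|}}\Big)\Big\rangle\right\}, \tag{3}
$$

where clip is the projection onto the unit ball. If $\kappa'=0$, the second term is omitted. One backward pass determines the whole function $F_e$.

Let $\mathcal G=\{\lceil js/K\rceil:1\le j\le K\}$, $J_0=\emptyset$ and $\hat\beta_0=0$. For $i=1,\dots,K$:

1. Compute $e=y-X\hat\beta_{i-1}$.
2. For each $k\in\mathcal G$, maximize $F_e$ over $k$-sparse unit vectors. Add the supports of the maximizers to $J_{i-1}$ to form $J_i$.
3. Set $\hat\beta_i=(g_i)_{J_i}$.

When $\kappa'=0$, step 2 selects the $s$ largest entries of $|X^\top e|$. The same set results from one gradient step on the Hadamard parametrization of [1], fitted to $e$ from equal initial weights and truncated to $s$ coordinates.

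### B. Monitoring Statistic $W$

For $J\subseteq\{1,\dots,p\}$, let $\hat\sigma_{i,J}^2=\|y_{(i)}\|^2/n_0-\|(g_i)_J\|^2$ and

$$
\log\Lambda_{i,J}=\frac{\|y\|^2}{2}-\frac{\|y-X(g_i)_J\|^2}{2\hat\sigma_{i,J}^2}-\frac n2\log\hat\sigma_{i,J}^2 .
$$

Set $\Lambda_{i,J}=0$ if $\hat\sigma^2_{i,J}\le0$. Let $J_{i,k}$ index the $\min\{k,|J_i|\}$ largest entries of $|g_i|$ within $J_i$. The statistic of the window is

$$
W=\max_{1\le i\le K,\ k\in\mathcal G\cup\{0\}}\big\{\log\Lambda_{i,J_{i,k}}-|J_{i,k}|\log(p/s)\big\}.
$$

Once the rows in $\mathcal R$ have been read, computing $W$ takes at most $K(K+3)$ passes.

### C. Schedule

Divide time into cycles of $\ell=\lceil\sqrt{H/m}\rceil$ steps, so that $\ell\to\infty$ and $m\ell=o(H)$. For $1\le j\le K^2$, let $w_j=\lceil jH/(Km\ell)\rceil$.

**Algorithm 1** Quickest detection under a gradient budget. In each cycle:

1. Use the first $K^3(K+3)$ steps, at one pass per step, to compute $W$ on the last $w_j$ completed cycles, for each $j$ for which enough data exist.
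2. Raise an alarm if any of these statistics is at least $A$.
3. Use the remaining steps to read $\lfloor\kappa' m\ell\rfloor$ rows at fixed positions in the current cycle, at most $L$ per step.

Under (2), this schedule is feasible with budget $L$ for all large $p$.

## IV. Theoretical Properties

We begin with the false alarm constraint.

**Lemma 4.1:** If $A=\log(2K^3\gamma)+s$, then $\mathsf E_\infty[T_{\rm G}]\ge\gamma$.

We next describe the detector after the change. Define

$$
r_\kappa(x)=\max\{r\in[0,\rho]:x\psi_\kappa(r)\le2\}.
$$

**Lemma 4.2:** Fix $x,\delta>0$ and $\kappa'\in[0,1)$. Consider a post-change window with $n/H\to x$ and $|\mathcal R|/n\to\kappa'$. Let $S$ be the support of $\beta$ and let $r_i=\|\beta-\beta_{J_i}\|^2/\sigma^2$. For every sufficiently large fixed $K$, the following hold with probability tending to one, uniformly over $\mathcal B$:

(a) $\max_i\|\hat\beta_i-\beta_{J_i}\|=o(1)$.

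(b) Some $i\in\{1,\dots,K\}$ satisfies $\frac x2\psi_{\kappa'}(r_i)\le |S\setminus J_i|/s+\delta$.

(c) $W/H\ge xI_{r_{\kappa'}(x)}-(2+\rho)\delta$.

The main difficulty is to show that no other use of the budget does better. Fix $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Under the *block prior*, the unit vector $b$ equals $s^{-1/2}$ at one independently and uniformly chosen coordinate in each block, and is zero elsewhere.

**Theorem 4.3:** Fix $r>0$. Let $X\in\mathbb R^{n\times p}$ and $\epsilon\in\mathbb R^n$ be standard Gaussian, and let $b$ have the block prior, all independently. Consider the two laws

$$
\mathsf P:\ y=\sqrt r\,Xb+\epsilon,\qquad\qquad \mathsf Q:\ y=\sqrt{1+r}\,\epsilon .
$$

Suppose that $n/H\to x>0$, $q/n\to\kappa$ and $x\psi_\kappa(r)<2$. Let a randomized algorithm see $y$ and make $O(H)$ forward passes and at most $q$ backward passes. Then:

(a) If an event $\mathcal A$ decided by the algorithm satisfies $\mathsf Q(\mathcal A)\le e^{-cH}$ for a fixed $c>0$, then $\mathsf P(\mathcal A)\to0$.

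(b) Any unit vector $v$ output by the algorithm satisfies $\langle v,b\rangle\to0$ in $\mathsf P$-probability.

We can now state the main result, with the convention $a/0=\infty$.

**Theorem 4.4:** Under (2),

$$
\frac{mD^*}{H}\longrightarrow x_\kappa:=\max_{0<r\le\rho}\min\left\{\frac2{\psi_\kappa(r)},\frac a{I_r}\right\}. \tag{4}
$$

For every $x>x_\kappa$, there are $K$ and $\kappa'$ such that $T_{\rm G}$, with the threshold of Lemma 4.1, has worst-case delay at most $(x+o(1))H/m$.

The same arguments settle the fixed-sample problem.

**Corollary 4.5:** Suppose that $n$ post-change rows and $q$ passes of each kind are available, with $n/H\to x>0$, $q\to\infty$ and $q/n\to\kappa$. Fix $\delta>0$.

(a) Some estimator satisfies $\|\hat\beta-\beta\|^2/\sigma^2\le r_\kappa(x)+\delta$ with probability tending to one, uniformly over $\mathcal B$. For every estimator, the worst-case probability that this error exceeds $r_\kappa(x)-\delta$ tends to one.

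(b) For vectors in $\mathcal B$ with $s$ nonzero entries of equal magnitude, there is a sharp transition at

$$
(n-q)\frac{\rho}{1+\rho}+q\log(1+\rho)=2s\log(p/s).
$$

If $x\psi_\kappa(\rho)>2$, error at most $\delta$ is attainable with probability tending to one. If $x\psi_\kappa(\rho)<2$, every estimator is asymptotically orthogonal to $\beta$ under the block prior.

We add a few remarks on Theorem 4.4.

1) A least favorable change has one large coefficient and a diffuse part of energy $r\sigma^2$. The first term in (4) is the time needed to locate the diffuse part. The second is the time needed to raise an alarm while treating that part as noise. Since $x_\kappa>a/I$, the oracle CUSUM delay is unattainable for every finite $a$.

2) When $L=o(m)$, no choice of depth, initialization, step size or penalty improves on $x_0$. This value is approached with $L=1$ and polynomial running time.

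3) Suppose that $\sigma=1$ and $L=o(m)$. If $a\le(1+1/\rho)(\rho-\log(1+\rho))$, then $x_0=a/I_\rho$. In this range no gradient method improves, to first order, on a variance CUSUM that ignores the design. With $L=m$, the range shrinks to $a\le\rho/\log(1+\rho)-1$.

4) The cost of a small budget can be arbitrarily large. If the change preserves the variance of the response, so that $\sigma^2(1+\rho)=1$, then $x_0\ge2(1+1/\rho)$, whereas $x_1=2(1+a)/\log(1+\rho)$.

5) The budget measures access to the design, so the lower bound is not a statement about all polynomial-time algorithms. For $\kappa'>0$, our detector uses exhaustive search in (3). The proofs rely on isotropic Gaussian design and fixed $\rho$.

## V. Numerical Results

Table I evaluates the limit (4); it is not a finite-sample simulation. We use $x_\kappa=a/I_r$, where $r$ is the largest number in $[0,\rho]$ with $\log(1+r)+a\psi_\kappa(r)\le2I$.

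| $(\sigma^2,\rho)$ | $a$ | $\kappa=0$ | $\kappa=1/2$ | $\kappa=1$ | Oracle $a/I$ |
|---|---|---|---|---|---|
| $(1,4)$ | 1 | 0.84 | 0.84 | 0.84 | 0.50 |
| $(1,4)$ | 3 | 2.50 | 2.13 | 2.00 | 1.50 |
| $(1,4)$ | 10 | 5.62 | 5.55 | 5.50 | 5.00 |
| $(0.01,99)$ | 0.1 | 2.02 | 0.75 | 0.48 | 0.04 |
| $(0.01,99)$ | 1 | 2.05 | 1.08 | 0.87 | 0.43 |
| $(0.01,99)$ | 3 | 2.31 | 1.87 | 1.74 | 1.30 |

TABLE I. Limiting minimax delay in units of $H/m$.

The first three rows use the signal-to-noise ratio of the experiments in [1]. The last three describe a variance-preserving change, for which the budget matters much more.

## VI. Technical Details

### Proof of Lemma 4.1

Given the holdout samples and $X$, each $\Lambda_{i,J}$ is either zero or a likelihood ratio against $N(0,\mathrm{Id})$. Hence

$$
\mathsf E_\infty[e^W]\le\sum_{i=1}^K\sum_J(s/p)^{|J|}\le Ke^s .
$$

By Markov's inequality, the $K^2$ windows tested in one cycle cause an alarm with probability at most $K^3e^{s-A}=1/(2\gamma)$. Thus $\mathsf P_\infty(T_{\rm G}\le t)\le t/(2\gamma)$, and

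$$
\mathsf E_\infty[T_{\rm G}]\ge\sum_{t\ge0}\Big(1-\frac t{2\gamma}\Big)_+\ge\gamma. \qquad\square
$$

### Proof of Lemma 4.2

Write $\psi=\psi_{\kappa'}$. The sets $J_i$ are invariant under rescaling of the responses, so we take $\sigma=1$ in (a) and (b).

*Part (a).* The set $J_i$ is independent of the $i$th holdout sample and has at most $K^2s$ elements. Each coordinate of $g_i$ is unbiased, with variance at most $(1+2\rho)/n_0$. Therefore

$$
\mathsf E\|\hat\beta_i-\beta_{J_i}\|^2\le K^2s(1+2\rho)/n_0\to0 .
$$

*Part (b).* We use the following standard fact [18]. The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. It implies that the next two properties hold with probability tending to one, for $\mathcal M=\mathcal N$ and, if $\kappa'>0$, for $\mathcal M=\mathcal R$.

- **(G1)** $\|X_{\mathcal M}v\|\le C_0\sqrt{|\mathcal M|}\,\|v\|$ for all $s$-sparse $v$, where $C_0$ depends only on $x$ and $\kappa'$.
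- **(G2)** All singular values of $[X_{\mathcal M,S},\epsilon_{\mathcal M}]/\sqrt{|\mathcal M|}$ are $1+o(1)$.

On (G1), $F_e$ is $C_0$-Lipschitz on each support of size at most $s$.

For $J\subseteq S$, put $d=\beta-\beta_J$, $r=\|d\|^2$, $\theta=r/(1+r)$ and $e_J=Xd+\epsilon$. On (G2), uniformly in $J$ with $r>0$,

$$
F_{e_J}(d/\|d\|)=\sqrt\theta+o(1). \tag{5}
$$

Call a pair $(J,k)$ with $k\in\mathcal G$ *admissible* if $\frac x2\psi(r)\ge k/s+\delta/2$. This forces $r\ge\delta/x$. For a small $\eta>0$, take an $\eta$-net of the unit sphere on each support of size $k$. Set $t=\sqrt\theta-(C_0+3)\eta$, which is positive for all admissible pairs when $\eta$ is small.

Fix an admissible pair and a net point $v$ with $|\langle v,d\rangle|\le\eta$. Then

$$
Xv=\varrho\,\frac{e_J}{\sqrt{1+r}}+\sqrt{1-\varrho^2}\,\zeta,\qquad|\varrho|\le\eta,
$$

where $\zeta$ is standard Gaussian and independent of $e_J$. On (G2), deleting the first summand changes each term of (3) by at most $2\eta$. So $F_{e_J}(v)\ge t+2\eta$ implies both of the following:

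- the component of $\zeta_{\mathcal N}$ along $(e_J)_{\mathcal N}$ is at least $t\sqrt{|\mathcal N|}$;
- the cosine of the angle between $\zeta_{\mathcal R}$ and $(e_J)_{\mathcal R}$ is at least $t$.

By the Gaussian tail bound and the spherical cap bound, this has probability at most

$$
e^{-|\mathcal N|t^2/2}(1-t^2)^{(|\mathcal R|-1)/2}\le\exp\big\{-H\big[\tfrac x2\psi(r)-C_1\eta-o(1)\big]\big\}.
$$

The second condition and its factor are omitted when $\kappa'=0$. The constant $C_1$ does not depend on $K$ or $\eta$.

For each $k$, the number of choices of $J$ and $v$ is at most $2^s\binom pk(3/\eta)^s\le\exp\{Hk/s+O(s)\}$. Fix $\eta$ with $C_1\eta<\delta/4$. A union bound shows that, with probability tending to one, every admissible pair and every corresponding net point satisfy

$$
F_{e_J}(v)\ge\sqrt\theta-(C_0+1)\eta\quad\Longrightarrow\quad|\langle v,d\rangle|>\eta. \tag{6}
$$

Take $K\ge\max\{4/\delta,\,2+\rho/\eta^2\}$, and suppose that the inequality in (b) fails at some $i<K$. Let $J=S\cap J_i$, and let $k$ be the smallest element of $\mathcal G$ with $k\ge|S\setminus J|$. Then $(J,k)$ is admissible for large $s$.

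The vector $\hat\beta_i-\beta_J$ is $K^2s$-sparse. By (a) and (G1), the residual $e$ in round $i+1$ satisfies $\|e-e_J\|=o(\sqrt n)$. Hence $F_e-F_{e_J}=o(1)$ uniformly over $s$-sparse unit vectors.

By (5), the $k$-sparse maximizer $\hat v$ of $F_e$ has $F_{e_J}(\hat v)\ge\sqrt\theta-o(1)$. If its support has fewer than $k$ elements, we use the convention that step 2 pads it to size $k$. The nearest net point on this support satisfies the premise of (6). The support therefore carries more than $\eta^2$ of the energy of $d$, so $r_{i+1}\le r_i-\eta^2$. Since $r_1\le\rho$, this cannot happen for every $i<K$.

*Part (c).* Take $i$ from (b), and put $r=r_i$ and $J=S\cap J_i$. Let $k$ be the smallest element of $\mathcal G\cup\{0\}$ with $k\ge|J|$. The vector $(g_i)_{J_{i,k}}$ is a best $k$-sparse approximation to $\hat\beta_i$, and $\beta_J$ is $k$-sparse. By (a), the two are within $o(1)$ of each other.

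It follows that $\hat\sigma^2_{i,J_{i,k}}=\sigma^2(1+r)+o(1)$. Then (G1) and (G2) give $\log\Lambda_{i,J_{i,k}}=nI_r+o(H)$. Put $\phi(r)=\log(1+r)-\psi(r)$. Using $|J|\le s-|S\setminus J_i|$ and (b),

$$
W/H\ge xI-\tfrac x2\phi(r)-1-\delta-1/K-o(1). \tag{7}
$$

Suppose that $x\psi(\rho)\ge2$, and let $\bar r=r_{\kappa'}(x)$, so that $x\psi(\bar r)=2$. We have $\frac x2\psi(r)\le1+\delta$, and $0\le\phi'\le\rho\psi'$ on $[0,\rho]$. Hence $\frac x2\phi(r)\le\frac x2\phi(\bar r)+\rho\delta$, and (7) gives (c).

If $x\psi(\rho)<2$, then (c) follows from $W\ge\log\Lambda_{1,\emptyset}=nI_\rho+o(H)$. $\square$

### An entropy bound for a nonadaptive experiment

We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{MI}$ for mutual information. Let $H_0=\mathrm{Ent}(b)=s\log\lfloor p/s\rfloor$, so that $H_0/H\to1$.

**Lemma 6.1:** Fix $\theta'\in(0,1)$ and let $t,q=O(H)$. Given $b$, observe independent vectors $Y=\sqrt t\,b+g$, with $g$ standard Gaussian, and $h_1,\dots,h_q\sim N(0,\mathrm{Id}-\theta'bb^\top)$. Let

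$$
\mathcal I=\frac t2+\frac q2\Big[\log\frac1{1-\theta'}-\theta'\Big],
$$

which is the divergence of this experiment, given $b$, from pure standard Gaussian noise. Then

$$
\mathrm{Ent}(b\mid Y,h_1,\dots,h_q)\le(H_0-\mathcal I)_++o(H).
$$

*Proof:* Put $r'=\theta'/(1-\theta')$. The likelihood of $b'$ is proportional to

$$
f(b')=\exp\Big\{\sqrt t\langle Y,b'\rangle-\frac{r'}2\sum_k\langle h_k,b'\rangle^2\Big\},
$$

and the conditional entropy equals $\mathsf E\log\sum_{b'}f(b')/f(b)$.

Group the vectors $b'$ by the subset $J$ of the support of $b$ that they share, and put $u=1-|J|/s$. Each group has at most $e^{uH_0}$ members. The variance of $\langle h_k,b_J\rangle$ is $(1-u)(1-\theta')(1+r'u)$. We may therefore write

$$
\frac{r'}{1+r'u}\sum_k\langle h_k,b_J\rangle^2=\theta'(1-u)\chi_J,\qquad\chi_J\sim\chi^2_q .
$$

Let $\chi$ denote this variable for the full support.

Condition on $b$ and on the coordinates of the observations in its support. The other coordinates are independent standard Gaussians. Integrating them out bounds the conditional mean of the sum over group $J$ by

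$$
\exp\Big\{uH_0-\frac{tu}2-\frac q2\big[\log(1+r'u)-\theta'u\big]+\Gamma_J\Big\},
$$

where

$$
\Gamma_J=-\sqrt t\langle g,b-b_J\rangle+\frac{\theta'}2(\chi-q)+\frac{\theta'(1-u)}2(q-\chi_J).
$$

The deterministic part of the exponent is convex in $u$. It equals $0$ at $u=0$ and $H_0-\mathcal I$ at $u=1$.

There are $2^s$ sets $J$, and $\mathsf Ee^{\lambda(q-\chi_J)}\le e^{q\lambda^2}$ for $\lambda\ge0$. Hence

$$
\mathsf E\max_J\Gamma_J\le\sqrt{ts}+\sqrt{2q}+2\sqrt{qs}=o(H).
$$

Conditional Jensen's inequality bounds the entropy by $s\log2+(H_0-\mathcal I)_++o(H)$. $\square$

### Proof of Theorem 4.3

We halt the algorithm when its forward queries capture a fraction $\delta$ of the energy of $b$. Up to that moment, the answers can be simulated from the experiment of Lemma 6.1 at an information cost of order $\delta^2H$. Capturing that fraction requires information of order $\delta H$, so halting is unlikely.

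Put $\theta=r/(1+r)$. For $\eta>0$ with $\theta<1-2\eta$, define

$$
\theta'=\frac\theta{1-2\eta},\qquad t=n\theta\,\frac{1+\eta}{1-\eta}+\eta n,
$$

and let $\mathcal I$ be as in Lemma 6.1. As $\eta\downarrow0$, $\lim\mathcal I/H$ tends to $x\psi_\kappa(r)/2<1$. Fix $\eta$ so that $\lim\mathcal I/H<1$.

Fix also $0<\delta<1/(2+2r)$. Constants $C$ below do not depend on $\delta$ or $p$.

**Step 1: Conditional laws of the answers.** Give the algorithm a free initial backward pass at $u_0=y/\|y\|$. By Gram–Schmidt, we may assume that the forward queries $v_j$ are orthonormal, and likewise the backward queries $u_k$.

At a given step, let $\Pi_V$ and $\Pi_U$ project onto the orthogonal complements of the earlier forward and backward queries. The new part of a forward answer is $\xi_j=\Pi_UXv_j$, and that of a backward answer is $w_k=\Pi_VX^\top u_k$. The remaining parts are already known. Define

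$$
b_\perp=\Pi_Vb,\qquad\omega=1+r\|b_\perp\|^2,\qquad z=\Pi_U\big(y-\sqrt r\,X(b-b_\perp)\big).
$$

Given $b$ and $y$, the density of $X$ is proportional to $\exp\{-\frac12\|X\|_F^2-\frac12\|y-\sqrt rXb\|^2\}$. Each query is determined by the past. So, given also the past answers, the unseen block $M=\Pi_UX\Pi_V$ has density proportional to

$$
\exp\{-\tfrac12\|M\|_F^2-\tfrac12\|z-\sqrt rMb_\perp\|^2\}.
$$

Put $\alpha_j=\langle v_j,b\rangle$ and $\mu_k=\sqrt r\langle u_k,z\rangle/\omega$. Completing the square gives

$$
\xi_j\sim N\Big(\frac{\sqrt r\alpha_j}\omega z,\ \Big(1-\frac{r\alpha_j^2}\omega\Big)\Pi_U\Big),\qquad
w_k\sim N\Big(\mu_kb_\perp,\ \Pi_V-\frac r\omega b_\perp b_\perp^\top\Big). \tag{8}
$$

A forward step replaces $z$ by $z-\sqrt r\alpha_j\xi_j$. A backward step replaces it by $z-\langle u_k,z\rangle u_k$. The initial pass has $\mu_0=\sqrt r\|y\|/(1+r)$ and leaves $z=0$. Under $\mathsf Q$, the two laws in (8) become $N(0,\Pi_U)$ and $N(0,\Pi_V)$.

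**Step 2: An augmented transcript.** Let $\lambda^2=H^{3/4}s^{1/4}$, which is $o(H)$. When $v_j$ is asked, record two labels

$$
o_j=\lambda\alpha_j+\zeta_j,\qquad o'_j=\lambda\alpha_j+\zeta'_j,
$$

with fresh standard Gaussian noises. The algorithm does not use them. Halt the run without answering the current query in any of these cases:

- **(H1)** at the start, if $\|y\|^2>(1+\eta)(1+r)n$;
- **(H2)** after recording the labels of $v_j$, if $\sum_{i\le j}\alpha_i^2>\delta$;
- **(H3)** at query $u_k$, if $\sum_{1\le i\le k}\mu_i^2>\eta^2n/4$.

The transcript $\tau$ consists of the random seed, $y$, the labels, the halting indicators and the answers.

By (8), an answered forward query increases $\|z\|^2$ by at most $rn\alpha_j^2$ in conditional mean. A backward query decreases it by $\langle u_k,z\rangle^2$. Thus

$$
\mathsf E\sum_{k\ge1}\mu_k^2\le r^2n\delta. \tag{9}
$$

This bound includes a final unanswered query, since $\langle u_k,z\rangle^2\le\|z\|^2$. Hence $\mathsf P(\mathrm{H3})\le C\delta$. Also $\mathsf P(\mathrm{H1})\to0$.

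Next consider $(\delta-\sum\alpha_i^2)\|z\|^2$, with the sum over the queries answered so far. This quantity is nonnegative, equals zero after the initial pass, and does not increase at backward steps. At an answered forward step, its conditional mean increases by at most $\delta rn\alpha_j^2-\alpha_j^2\|z\|^2$. Therefore

$$
\mathsf E\sum_{j\ \mathrm{answered}}\alpha_j^2\|z\|^2\le rn\delta^2, \tag{10}
$$

where $z$ is evaluated just before query $j$.

**Step 3: Tracking the overlaps.** Let $\mathscr F_j$ be the transcript just before the labels of $v_j$, and set $c_j=\mathsf E[\alpha_j\mid\mathscr F_j,o_j]$. Terms for queries that are never asked are set to zero. We claim that

$$
\mathsf E\sum_j(\alpha_j-c_j)^2=o(1). \tag{11}
$$

The variables

$$
\iota_j=o_j'-\lambda c_j=\zeta_j'-\zeta_j+\mathsf E[\zeta_j\mid\mathscr F_j,o_j]
$$

are martingale differences for the transcript filtration, and $\mathsf E[\iota_j^4\mid\mathscr F_j]\le C$. Moreover, $\mathsf E[\iota_j\alpha_j]=\lambda\mathsf E(\alpha_j-c_j)^2$.

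Let $G=\sum_j\iota_jv_j$. For each coordinate $i$, orthonormality gives $\sum_jv_{ji}^2\le1$. By the Burkholder and Cauchy–Schwarz inequalities,

$$
\mathsf EG_i^4\le C\,\mathsf E\Big(\sum_j\iota_j^2v_{ji}^2\Big)^2\le C\,\mathsf E\sum_j\iota_j^4v_{ji}^2\le C\,\mathsf E\sum_jv_{ji}^2 .
$$

There are $O(H)$ forward queries, so summing over $i$ gives $\mathsf E\|G\|_4^4\le CH$. Since $\|b\|_{4/3}=s^{1/4}$, Hölder's inequality yields

$$
\lambda\,\mathsf E\sum_j(\alpha_j-c_j)^2=\mathsf E\langle b,G\rangle\le C(sH)^{1/4}.
$$

The left side of (11) is therefore $O((s/H)^{1/8})$, which proves the claim.

**Step 4: Tracking the drifts.** For a sequence $c$, define its *truncation at level $B$* by $\bar c_j=c_j\mathbf 1\{\sum_{i\le j}c_i^2\le4B^2\}$. If $\|\alpha\|\le B$, then

$$
\|\alpha-\bar c\|\le3\min\{B,\|\alpha-c\|\}. \tag{12}
$$

Indeed, $\|\bar c\|\le2B$, and $\bar c\ne c$ forces $\|\alpha-c\|>B$.

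In this step, all sums are over answered queries. Truncate $(c_j)$ at level $1$ to obtain $(\bar c_j)$. For $k\ge1$, the updates of $z$ give

$$
\mu_k=-\frac r\omega\Big\langle u_k,\sum_j\alpha_j\xi_j\Big\rangle .
$$

The sum may run over all $j$, because the vectors $\xi_j$ obtained after $u_k$ are orthogonal to $u_k$. For the same reason,

$$
\mu_k'=-\theta\Big\langle u_k,\sum_j\bar c_j\xi_j\Big\rangle
$$

is a function of the transcript before $w_k$. Since $0\le1-\omega/(1+r)\le\delta$, Bessel's inequality gives

$$
\sum_{k\ge1}(\mu_k-\mu_k')^2\le2\delta^2\sum_{k\ge1}\mu_k^2+2\Big\|\sum_j(\alpha_j-\bar c_j)\xi_j\Big\|^2 .
$$

Split each $\xi_j$ into its mean in (8) and a centered part. By Cauchy–Schwarz, (10) and (12), the means contribute at most $C\delta^2n$ in expectation. The centered parts, multiplied by $\alpha_j-\bar c_j$, are martingale differences given $b$. By (11) and (12), they contribute at most $Cn\,\mathsf E\|\alpha-\bar c\|^2=o(n)$.

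Let $(\bar\mu_k)_{k\ge1}$ be the truncation of $(\mu'_k)$ at level $\eta\sqrt n/2$. By (9), (H3) and (12),

$$
\sum_{k\ge1}\bar\mu_k^2\le\eta^2n,\qquad\mathsf E\sum_{k\ge1}(\mu_k-\bar\mu_k)^2\le C\delta^2n+o(n). \tag{13}
$$

Set $\bar\mu_0=\mu_0$.

**Step 5: Simulation.** Let the experiment $\mathcal E$ consist of the following, independent given $b$:

- a Brownian motion in $\mathbb R^p$ with drift $b$, observed on $[0,t]$;
- the vectors $h_1,\dots,h_q$ of Lemma 6.1;
- a supply of spare standard Gaussian vectors.

The endpoint of the Brownian motion is sufficient for its drift, so Lemma 6.1 applies to $\mathcal E$.

For $\mu\ne0$ and $v>0$, the next unused Brownian increment of duration $\mu^2/v$, multiplied by $v/\mu$, has law $N(\mu b,v\,\mathrm{Id})$. By the Markov property, this remains true when $\mu$ is chosen from the past. For $\mu=0$, we use a spare vector instead.

For the initial pass, draw $S_0\sim N(\mu_0b,(1-\eta)\mathrm{Id})$ in this way. For $k\ge1$, draw an $N(\bar\mu_kb,\eta\,\mathrm{Id})$ vector and add $\sqrt{1-2\eta}\,h_k$ to form $S_k$. By (H1) and (13), the total Brownian time used is at most $t$. Each $S_k$ is a function of $\mathcal E$ and the past transcript. Given $b$ and everything used so far,

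$$
S_k\sim N\big(\bar\mu_kb,\ (1-\eta)\mathrm{Id}-\theta_kbb^\top\big),
$$

where $\theta_0=0$ and $\theta_k=\theta$ for $k\ge1$.

Let $\bar b=b_\perp/\|b_\perp\|$, and define

$$
f_k=\left(\frac{1-\eta-r\|b_\perp\|^2/\omega}{1-\eta-\theta_k\|b_\perp\|^2}\right)^{1/2},\qquad
\Delta_k=(\mu_k-\bar\mu_k)b_\perp+(f_k-1)\langle S_k-\bar\mu_kb,\bar b\rangle\bar b .
$$

The numerator and denominator of $f_k^2$ both exceed $\eta$. Hence $|f_0-1|\le C$, and $|f_k-1|\le C\delta$ for $k\ge1$. With a fresh standard Gaussian vector $Z_k$ outside $\mathcal E$, set

$$
w_k=\Pi_VS_k+\Delta_k+\sqrt\eta\,\Pi_VZ_k .
$$

The term $\Delta_k$ corrects the mean and the variance along $\bar b$, so $w_k$ has exactly the law in (8). Generate the seed, $y$, the labels and the forward answers with fresh randomness, and apply (H1)–(H3). This couples $(b,\tau)$ with $\mathcal E$, preserving the laws of both $(b,\tau)$ and $(b,\mathcal E)$.

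Now define a kernel $\mathsf R$ that generates a transcript from $\mathcal E$ without knowing $b$. It draws the seed and $y\sim N(0,(1+r)\mathrm{Id})$ as before, and applies (H1). It then uses:

- standard Gaussian labels;
- forward answers with law $N(0,\Pi_U)$;
- backward answers with law $N(\Pi_VS_k,\eta\Pi_V)$;
- independent halting with probability $1/N$ at each query, where $N=O(H)$, $N\ge2$, bounds the number of queries.

Apply the chain rule for relative entropy, conditionally on $(b,\mathcal E)$. The labels cost at most $\lambda^2$, and the halting indicators cost at most $2+\log N$. A forward answer costs at most $\frac12r\alpha_j^2\|z\|^2+\frac12nr^2\alpha_j^4$, because $-v-\log(1-v)\le v^2$ on $[0,1/2]$. A backward answer costs $\|\Delta_k\|^2/(2\eta)$. Summing these costs with (10) and (13) gives

$$
\mathrm{KL}\big(\mathsf P_{b,\mathcal E,\tau}\,\big\|\,\mathsf P_{b,\mathcal E}\otimes\mathsf R\big)\le C\delta^2H+o(H). \tag{14}
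$$

Since $\mathsf R$ does not use $b$, the same bound holds for $\mathrm{MI}(b;\tau\mid\mathcal E)$.

**Step 6: Halting is unlikely.** Put $t'=2(H_0-\mathcal I)$ and let $Y'=\sqrt{t'}\,b+g'$, with fresh standard Gaussian noise $g'$. Lemma 6.1, with $t+t'$ in place of $t$, gives $\mathrm{MI}(b;\mathcal E,Y')\ge H_0-o(H)$.

Let $\hat b=\sum_jc_jv_j$, including a final unanswered query. Comparing the law of $Y'$ with $N(\sqrt{t'}\,\hat b,\mathrm{Id})$ bounds $\mathrm{MI}(b;Y'\mid\mathcal E,\tau)$ by $\frac{t'}2\mathsf E\|b-\hat b\|^2$. Also $\mathrm{MI}(b;\mathcal E)\le\mathcal I$. The chain rule and (14) now give

$$
H_0-o(H)\le\mathcal I+C\delta^2H+(H_0-\mathcal I)\,\mathsf E\|b-\hat b\|^2 .
$$

On the other hand, by (11),

$$
\mathsf E\|b-\hat b\|^2=1-\mathsf E\sum_j\alpha_j^2+o(1)\le1-\delta\,\mathsf P(\mathrm{H2})+o(1).
$$

Since $(H_0-\mathcal I)/H$ has a positive limit, $\mathsf P(\mathrm{H2})\le C\delta+o(1)$. Together with Step 2, this gives

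$$
\mathsf P(\text{the run is halted})\le C\delta+o(1). \tag{15}
$$

To prove (b), append the output $v$ as a last forward query. Unless the run is halted, $\langle v,b\rangle^2\le\delta$. Now let $\delta\downarrow0$ in (15).

To prove (a), let $\mathsf Q_{\mathcal E}$ be the law of $\mathcal E$ with $b$ replaced by zero. By Lemma 6.1,

$$
\mathrm{KL}(\mathsf P_{\mathcal E}\|\mathsf Q_{\mathcal E})=\mathcal I-\mathrm{MI}(b;\mathcal E)=o(H).
$$

Let $\mathsf Q'$ be the law of $\tau$ under $\mathsf Q_{\mathcal E}\otimes\mathsf R$. By (14) and data processing, $\mathrm{KL}(\mathsf P_\tau\|\mathsf Q')\le C\delta^2H+o(H)$.

Under $\mathsf Q_{\mathcal E}\otimes\mathsf R$, each $S_k$ has conditional law $N(0,(1-\eta)\mathrm{Id})$ given the past. All answers therefore have the same conditional laws as under $\mathsf Q$. So the event $\mathcal A'=\mathcal A\cap\{\text{not halted}\}$ satisfies $\mathsf Q'(\mathcal A')\le\mathsf Q(\mathcal A)\le e^{-cH}$. Data processing applied to the indicator of $\mathcal A'$ gives

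$$
\mathsf P(\mathcal A')\le\frac{\mathrm{KL}(\mathsf P_\tau\|\mathsf Q')+\log2}{cH}\le\frac{C\delta^2}c+o(1).
$$

Add (15) and let $\delta\downarrow0$. $\square$

### Proof of Theorem 4.4

*Lower bound.* Fix $0<x<x_\kappa$, and choose $r\in(0,\rho]$ with $x\psi_\kappa(r)<2$ and $xI_r<a$. Let $d=\lfloor xH/m\rfloor$ and $n=md$. Let $T$ be any rule with budget $L$ and $\mathsf E_\infty[T]\ge\gamma$.

Some $\nu\in\{0,d,2d,\dots\}$ satisfies $\mathsf P_\infty(T>\nu)>0$ and

$$
\mathsf P_\infty(T\le\nu+d\mid T>\nu)\le2d/\gamma. \tag{16}
$$

Otherwise $\mathsf E_\infty[T]\le d\sum_{j\ge0}(1-2d/\gamma)^j=\gamma/2$. Condition on $T>\nu$ from now on, and let $\mathcal A=\{T\le\nu+d\}$.

Draw $b$ from the block prior with $s-1$ blocks on the first $p-1$ coordinates. This alters $H$ only by a factor $1+o(1)$. With $e_p$ the last coordinate vector, put

$$
\beta=\sigma\big(\sqrt{\rho-r}\,e_p+\sqrt r\,b\big)\in\mathcal B. \tag{17}
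$$

Treat the history up to time $\nu$, and the last column $X^{(p)}$ of the next $n$ rows, as a random seed. Then $\mathcal A$ is decided by an algorithm of the kind in Theorem 4.3, with response $y/\sigma-\sqrt{\rho-r}\,X^{(p)}$ and at most $q=Ld$ passes of each kind.

Under the corresponding law $\mathsf Q$,

$$
y=\sigma\sqrt{\rho-r}\,X^{(p)}+\sigma\sqrt{1+r}\,\epsilon .
$$

The log-likelihood ratio $\mathcal L$ of this law to the no-change law is a sum of $n$ independent copies of a fixed quadratic polynomial in Gaussian variables, with mean $I_r$. Choose $c>0$ with $x(I_r+c)<a$. By (16) and Chernoff's bound,

$$
\mathsf Q(\mathcal A)\le e^{n(I_r+c)}\frac{2d}\gamma+\mathsf Q\big(\mathcal L>n(I_r+c)\big)\le e^{-c'H}
$$

for some $c'>0$ and all large $p$. Theorem 4.3(a) gives $\mathsf P(\mathcal A)\to0$. Some $\beta$ of the form (17) therefore has conditional delay at least $(1-o(1))d$. Hence $\liminf mD^*/H\ge x_\kappa$.

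*Upper bound.* It suffices to treat rational $x>x_\kappa$. If $\kappa>0$, then $\psi_{\kappa'}/\psi_\kappa\to1$ uniformly on $(0,\rho]$ as $\kappa'\uparrow\kappa$. We may therefore choose an allowed $\kappa'$ with $x>x_{\kappa'}$, taking $\kappa'=0$ if $\kappa=0$.

Put $\bar r=r_{\kappa'}(x)$. Then $2/\psi_{\kappa'}(\bar r)\ge x>x_{\kappa'}$, so (4) forces $xI_{\bar r}>a$. Choose $\delta>0$ with $xI_{\bar r}-(2+\rho)\delta>a$. Then choose $K$ large enough for Lemma 4.2 and such that $x=j/K$ for an integer $j\le K^2$.

Since $A/H\to a$, a post-change window of $w_j$ cycles has $W\ge A$ with probability $1-o(1)$, uniformly over $\mathcal B$. Consider consecutive disjoint windows of this length, starting with the first full cycle after $\nu$. Their statistics are independent of each other and of the data up to time $\nu$. Each is computed within one further cycle. Thus

$$
\mathsf E_\nu^\beta[T_{\rm G}-\nu\mid T_{\rm G}>\nu]\le2\ell+\frac{w_j\ell}{1-o(1)}=(x+o(1))\frac Hm,
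$$

uniformly in $\nu$ and $\beta$. Lemma 4.1 supplies the ARL constraint. $\square$

### Proof of Corollary 4.5

For the upper bounds, read $\lfloor\kappa'n\rfloor$ rows and output $\hat\beta_K$. This needs only $O(1)$ further passes. Apply Lemma 4.2 with a tolerance $\delta'$, and note that $r_i$ is nonincreasing in $i$.

Part (b) of that lemma gives $\frac x2\psi_{\kappa'}(r_K)\le1+\delta'$. Taking $\delta'$ small and $\kappa'$ close to $\kappa$ proves the upper bound in (a).

If the $s$ nonzero entries have equal magnitude, then $r_i=\rho u$ with $u=|S\setminus J_i|/s$. Concavity gives $\psi_{\kappa'}(\rho u)\ge u\psi_{\kappa'}(\rho)$. Hence $u\,[\frac x2\psi_{\kappa'}(\rho)-1]\le\delta'$ for some $i$, which proves the upper bound in (b).

For the lower bound in (a), use the prior (17) with any $0<r<r_\kappa(x)$. Let $v$ be the direction of the first $p-1$ coordinates of the estimator, chosen arbitrarily if they all vanish. Then

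$$
\|\hat\beta-\beta\|^2\ge\sigma^2r\,\big(1-\langle v,b\rangle^2\big),
$$

and Theorem 4.3(b) applies. The lower bound in (b) is Theorem 4.3(b) with $r=\rho$. $\square$

## References

[1] Q. Xu, Y. Yu, and Y. Mei, "Quickest detection in high-dimensional linear regression models via implicit regularization," *IEEE International Symposium on Information Theory*, 2024.

[2] J. Geng, B. Zhang, L. M. Huie, and L. Lai, "Online change-point detection of linear regression models," *IEEE Transactions on Signal Processing*, vol. 67, no. 12, 2019.

[3] H. P. Chan, "Optimal sequential detection in multi-stream data," *The Annals of Statistics*, vol. 45, no. 6, 2017.

[4] H. Wang and Y. Xie, "Sequential change-point detection: Computation versus statistical performance," arXiv:2210.05181.

[5] M. Pollak, "Optimal detection of a change in distribution," *The Annals of Statistics*, vol. 13, no. 1, 1985.

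[6] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Transactions on Information Theory*, vol. 60, no. 2, 2014.

[7] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

[8] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *The Annals of Statistics*, vol. 50, no. 2, 2022.

[9] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727.

[10] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *ACM Symposium on Theory of Computing*, 2018.

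[12] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *Conference on Learning Theory*, 2020.

[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Transactions on Information Theory*, vol. 57, no. 2, 2011.

[14] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, 1998.

[15] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

[16] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, 2009.

[17] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proceedings of the National Academy of Sciences*, vol. 117, no. 29, 2020.

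[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, Corollary 5.35.
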